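\documentclass[DIV=14,letterpaper]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\sym}{sym}

\title{The upper end of the eigenvalue cluster in Schur complement preconditioning for planar weak Galerkin elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Block triangular preconditioning of the lowest-order weak Galerkin method for elasticity produces a cluster of eigenvalues, determined by the mass-preconditioned pressure Schur complement. In two dimensions the largest eigenvalue $\Lambda_h$ of that matrix is known to be at most $2$, while for conforming methods it is at most $1$. We ask where it actually lies. We treat the Dirichlet problem on a simply connected polygon with shape regular, quasi-uniform meshes. We show that $2-\Lambda_h$ equals the squared inf-sup constant of a conforming Stokes pair without boundary conditions, and that it has the order of the inverse square of the discrete Korn constant. We prove that $\Lambda_h\ge 3/2-Ch$ on every such quadrilateral mesh and $\Lambda_h\ge 2-Ch$ on every such triangulation. For square grids whose vertices are moved by at most $\delta h$, with $\delta\le 1/3$, we find the exact order of $2-\Lambda_h$ in two cases. It is $h^2+\delta^2$ for the standard trapezoidal meshes. For independent, identically distributed displacements with bounded density it is $h^2+\log(1+\delta^2|\log h|)/|\log h|$, with probability at least $1-h^2$ when $h$ is small. Thus the discrete Korn inequality degenerates on squares and on all of the triangulations above, is uniform on trapezoids of fixed distortion, and loses only a logarithmic factor under a random distortion of fixed amplitude.
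\end{abstract}

\section{Introduction}

We study the clamped planar elasticity problem in grad-div form,
\begin{equation}
\label{elas}
-\mu\Delta\V{u}-(\lambda+\mu)\nabla(\nabla\cdot\V{u})=\V{f}\quad\text{in }\Omega,
\qquad \V{u}=0\quad\text{on }\partial\Omega,
\end{equation}
where $\Omega\subset\mathbb{R}^2$ is a simply connected Lipschitz polygon, $\V{u}$ is the displacement, $\V{f}$ is the load, and $\mu>0$ and $\lambda\ge0$ are the Lam\'e constants. The operator in \eqref{elas} is also the leading block of Biot's model of poroelasticity. The material is nearly incompressible when $\epsilon=\mu/(\lambda+\mu)$ is small.

Huang and Wang \cite{HW} developed parameter-robust block triangular preconditioners for the lowest-order weak Galerkin (WG) discretization of these problems. The spectrum of their preconditioned elasticity matrix consists of $1$, an outlier $\epsilon$, and a cluster in $[\epsilon+\beta^2,\epsilon+\Lambda_h]$. Here $\beta$ is the inf-sup constant of the method and
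\begin{equation}
\label{Lambda}
\Lambda_h=\max_{\V{u}_h\neq0}\frac{\|\nabla_w\cdot\V{u}_h\|^2}{\|\nabla_w\V{u}_h\|^2},
\end{equation}
where $\nabla_w$ is the weak gradient and $\V{u}_h$ vanishes on the boundary. The same cluster governs their three-field preconditioner for poroelasticity as $\epsilon\to0$. They bound $\Lambda_h$ by the space dimension, and this bound is also used for simplicial meshes in \cite{HW2,HW3}. For the continuous problem, however, the maximum in \eqref{Lambda} is $1$. It is natural to ask which value is closer to the truth, and whether the mesh can change the answer. A second question arises from the use of the grad-div form in \cite{HW}. This form is equivalent to the strain-div form before discretization, and one may ask when the two WG matrices are spectrally equivalent. The same quantity $2-\Lambda_h$ turns out to be decisive for both questions.

We know of no study of the dependence of $\Lambda_h$ on the mesh, but two lines of work are related. The first concerns Korn's inequality for nonconforming elements. Falk and Morley \cite{FM} and Knobloch \cite{Kn} showed by examples that it can fail for lowest-order elements. Knobloch and Tobiska \cite{KT} studied how its constant depends on $h$ for quadrilateral elements. Falk \cite{Falk} and Boffi et al.\ \cite{BBF} used stable Stokes pairs to control discrete rotations, and Lee and Park \cite{LP} recently examined the failure of this mechanism for lowest-order Raviart--Thomas stresses. The second line concerns the $Q_1$--$P_0$ Stokes pair. Johnson and Pitk\"aranta \cite{JP} and Boland and Nicolaides \cite{BN} analyzed its instability on rectangular grids. Stenberg \cite{St} and Le Tallec and Ruas \cite{LR} found macroelement meshes on which it is stable. Brezzi and Fortin \cite{BF} report the computational experience that it also appears stable on generally distorted meshes.

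In this work we first show that the WG Schur complement and the Schur complement of the $Q_1$--$P_0$ pair without boundary conditions add up to exactly twice the mass matrix. On triangles the pair is $P_1$--$P_0$. It follows that $2-\Lambda_h\asymp K_h^{-2}$, where $K_h$ is the discrete Korn constant and $\asymp$ denotes equality up to constant factors. The main results are the following estimates. All meshes are shape regular and quasi-uniform. The last three rows concern the unit square, and $\delta\le1/3$ is the relative size of the vertex displacements.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Mesh & $2-\Lambda_h$ & Proposition\\ \hline
any triangulation & $\le Ch$ & \ref{pro:general}\\
any convex quadrilateral mesh & $\le 1/2+Ch$ & \ref{pro:general}\\
squares & $\asymp h^2$ & \ref{pro:trap}\\
standard trapezoids & $\asymp h^2+\delta^2$ & \ref{pro:trap}\\
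randomly perturbed squares & $\asymp h^2+\log(1+\delta^2|\log h|)/|\log h|$ & \ref{pro:random}\\ \hline
\end{tabular}
\end{center}

\noindent
The last row holds with probability at least $1-h^2$, for small $h$ and independent, identically distributed displacements with bounded density. So no such family of meshes brings $\Lambda_h$ down to its continuous value $1$, although distortion can keep it away from $2$. The resulting estimates of $K_h$ also hold for the Crouzeix--Raviart and nonparametric Rannacher--Turek elements. In contrast with counterexamples on particular meshes, the first row shows that $K_h$ is unbounded on every shape regular, quasi-uniform family of triangulations.

Several ingredients are borrowed. Lemma~\ref{lem:helm} is a version of the discrete Helmholtz decomposition of Arnold and Falk \cite{AF}. The link between rotations and Stokes pairs is that of \cite{BBF,Falk}. The element invariant in Section~\ref{SEC:grids} resembles the closure condition for discrete Koenigs nets \cite{BS}. The principle that an extreme eigenvalue of a random operator is set by the largest nearly ordered region comes from the theory of Lifshitz tails \cite{Simon}.

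Section~\ref{SEC:WG} describes the discretization, proves the identity between the two Schur complements, and relates $\Lambda_h$ to $K_h$. Section~\ref{SEC:general} treats general meshes, and Section~\ref{SEC:grids} treats perturbed square grids. Conclusions and open questions are given in Section~\ref{SEC:conclusions}. Two auxiliary facts are collected in Appendix~\ref{appendix}.

\section{Weak Galerkin discretization and its Schur complement}
\label{SEC:WG}

In this section we fix the notation and derive two characterizations of $\Lambda_h$.

\subsection{Discretization and block triangular preconditioner}

Let $\mathcal{E}_h$ be a conforming mesh of $\Omega$ that consists either of convex quadrilaterals or of triangles. We assume throughout that it is \emph{regular}: for a fixed $r_0>0$, all edge lengths lie in $[r_0h,h/r_0]$ and all angles lie in $[r_0,\pi-r_0]$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $r_0$ and $\Omega$, and $a\asymp b$ means $cb\le a\le Cb$. The mesh has $N\asymp h^{-2}$ elements and $N_b\asymp h^{-1}$ boundary vertices. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\Pi$ for the orthogonal projection onto the space $P_0(\mathcal{E}_h)$ of piecewise constants. We set $\V{a}^\perp=(a_2,-a_1)$ and $\curl\phi=(\nabla\phi)^\perp$.

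Let $Z(E)$ be the isoparametric bilinear space if $E$ is a quadrilateral, and $P_1(E)$ if $E$ is a triangle. Let $Z_h$ be the corresponding space of continuous functions, \emph{with no boundary condition}. Define
\[
\Sigma(E)=\curl Z(E)\oplus\text{span}\{\V{x}-\V{x}_E\},
\]
where $\V{x}_E$ is the centroid. On a triangle this is the lowest-order Raviart--Thomas space. On a quadrilateral it is the Arbogast--Correa space $AC_0(E)$ \cite{AC} used in \cite{HW}, because the Piola transform of $(\hat x,-\hat y)$ is the curl of the mapped function $\hat x\hat y$. The space $\Sigma(E)$ contains the constant fields. Its members have constant divergence and a constant normal component on each edge, and these normal components can be prescribed freely. We denote the broken space $\prod_E\Sigma(E)$ by $\Sigma_h$.

A weak function $u_h=\{u_h^\circ,u_h^\partial\}$ has one constant value on each element and one on each edge. Let $W_h^0$ be the space of those that vanish on boundary edges, and let $\V{V}_h^0=(W_h^0)^2$. The weak gradient $\nabla_wu_h\in\Sigma_h$ is given by
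\begin{equation}
\label{wgrad}
(\nabla_wu_h,\V{w})_E=\langle u_h^\partial,\V{w}\cdot\V{n}\rangle_{\partial E}-(u_h^\circ,\nabla\cdot\V{w})_E,
\quad\forall\,\V{w}\in\Sigma(E).
\end{equation}
It vanishes on $E$ only if all values of $u_h$ on $E$ and $\partial E$ agree. For vectors it acts row by row. The weak divergence $\nabla_w\cdot\V{u}_h$ equals $|E|^{-1}\langle\V{u}_h^\partial,\V{n}\rangle_{\partial E}$ on $E$, so that
\begin{equation}
\label{wdiv}
(\nabla_w\cdot\V{u}_h,q)=(\nabla_w\V{u}_h,q\V{I}),\quad\forall\,q\in P_0(\mathcal{E}_h).
\end{equation}

As in \cite{HW}, let $A_1$, $B^\circ$, and $M_p^\circ$ be the matrices of the forms $(\nabla_w\V{u}_h,\nabla_w\V{v}_h)$, $-(\nabla_w\cdot\V{u}_h,q)$, and $(p,q)$. The saddle-point matrix for \eqref{elas} and its preconditioner are
\[
\mathcal{A}_{2,e}=\begin{bmatrix}A_1&-(B^\circ)^T\\-B^\circ&-\epsilon M_p^\circ\end{bmatrix},
\qquad
\mathcal{P}_{2,e}=\begin{bmatrix}A_1&-(B^\circ)^T\\0&-M_p^\circ\end{bmatrix}.
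\]
By \cite[Lemma A.1]{HW}, the eigenvalues of $\mathcal{P}_{2,e}^{-1}\mathcal{A}_{2,e}$ are $1$ and those of $\epsilon I+S$, where
\[
S=(M_p^\circ)^{-1}B^\circ A_1^{-1}(B^\circ)^T .
\]
We regard $S$ as a self-adjoint operator on $P_0(\mathcal{E}_h)$. It satisfies
\begin{equation}
\label{S}
(Sq,q)=\max_{0\ne\V{u}_h\in\V{V}_h^0}\frac{(q,\nabla_w\cdot\V{u}_h)^2}{\|\nabla_w\V{u}_h\|^2},
\end{equation}
and its largest eigenvalue is the number $\Lambda_h$ in \eqref{Lambda}.

We record two facts about $\phi\in Z_h$, whose value at a vertex $v$ is written $\phi_v$. After translation and scaling by $1/h$, the admissible elements form a compact family. Hence
\begin{equation}
\label{edges}
\|\nabla\phi\|^2\asymp\sum_{\text{edges }vw}|\phi_v-\phi_w|^2 .
\end{equation}
Next, let $E$ be a quadrilateral with vertices $v_1,\dots,v_4$ in counterclockwise order. Since $\phi$ is linear on edges, the divergence theorem gives
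\begin{equation}
\label{diag}
\int_E\nabla\phi=\frac12(\phi_{v_3}-\phi_{v_1})(\V{x}_{v_4}-\V{x}_{v_2})^\perp
-\frac12(\phi_{v_4}-\phi_{v_2})(\V{x}_{v_3}-\V{x}_{v_1})^\perp .
\end{equation}

\subsection{A reflection identity for the Schur complement}

We equip $Z_h^2/\mathbb{R}^2$ with the inner product $(\nabla\bphi,\nabla\bpsi)$ and define
\[
D\bpsi=\Pi(\nabla\cdot\bpsi),\qquad T=DD^* .
\]
Then $T$ is the mass-preconditioned Schur complement of the $Q_1$--$P_0$ or $P_1$--$P_0$ pair without boundary conditions. We set
\[
\|q\|_*=(Tq,q)^{1/2}=\max_{\bpsi\in Z_h^2,\ \nabla\bpsi\neq0}\frac{(q,\nabla\cdot\bpsi)}{\|\nabla\bpsi\|},
\qquad
\gamma_h=\min_{q\neq0}\frac{\|q\|_*}{\|q\|}.
\]

\begin{lem}
\label{lem:helm}
The space $\Sigma_h$ is the $L^2$-orthogonal sum of $\nabla_wW_h^0$ and $\curl Z_h$.
\end{lem}

\begin{proof}
By \eqref{wgrad}, a field $\V{w}\in\Sigma_h$ is orthogonal to $\nabla_wW_h^0$ if and only if it is divergence-free on each element and has continuous normal components across interior edges. All fields in $\curl Z_h$ have these properties. Conversely, such a field is divergence-free in $\Omega$, which is simply connected, so $\V{w}=\curl\phi$ with $\phi\in H^1(\Omega)$. The divergence-free members of $\Sigma(E)$ form $\curl Z(E)$. Hence $\phi|_E\in Z(E)$ for every $E$, that is, $\phi\in Z_h$.
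\end{proof}

\begin{pro}
\label{pro:mirror}
We have $S+T=2I$. In particular, $2-\Lambda_h=\gamma_h^2$.
\end{pro}

\begin{proof}
For $q\in P_0(\mathcal{E}_h)$, the rows of $q\V{I}$ lie in $\Sigma_h$. By \eqref{wdiv} and \eqref{S}, $(Sq,q)$ is the squared norm of the projection of $q\V{I}$ onto $\nabla_w\V{V}_h^0$. For $\bphi\in Z_h^2$, with the curl taken row by row,
\[
(q\V{I},\curl\bphi)=-(q,\nabla\cdot\bphi^\perp),\qquad\|\curl\bphi\|=\|\nabla\bphi^\perp\| .
\]
Thus $(Tq,q)$ is the squared norm of the projection of $q\V{I}$ onto $\curl Z_h^2$. Lemma~\ref{lem:helm} gives $(Sq,q)+(Tq,q)=\|q\V{I}\|^2=2\|q\|^2$.
\end{proof}

The spectrum of the stable WG pair is therefore the mirror image, about $1$, of the spectrum of a pair that is often unstable. Nearly spurious pressures of the latter sit at the top of the WG cluster.

\subsection{The discrete Korn constant}

Let $\varepsilon_w(\V{u}_h)=\sym\nabla_w\V{u}_h$ be the weak strain, and let $K_h\in[1,\infty]$ be the best constant in
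\[
\|\nabla_w\V{u}_h\|\le K_h\|\varepsilon_w(\V{u}_h)\|,\quad\forall\,\V{u}_h\in\V{V}_h^0 .
\]

\begin{pro}
\label{pro:korn}
We have $c\,(2-\Lambda_h)\le K_h^{-2}\le\frac12(2-\Lambda_h)$.
\end{pro}

\begin{proof}
Let $\Pi_s$ be the orthogonal projection onto piecewise constant skew-symmetric matrices, and let $W=\nabla_w\V{u}_h$. By \eqref{wdiv}, $\nabla_w\cdot\V{u}_h^\perp=\Pi(W_{21}-W_{12})$, and so $\|\Pi_sW\|^2=\frac12\|\nabla_w\cdot\V{u}_h^\perp\|^2$. Since $\|\nabla_w\V{u}_h^\perp\|=\|W\|$, we obtain
\[
\min_{\V{u}_h\ne0}\frac{\|W-\Pi_sW\|^2}{\|W\|^2}=1-\frac{\Lambda_h}{2}.
\]
It remains to show that
\begin{equation}
\label{local}
\|\sym W\|_E\le\|W-\Pi_sW\|_E\le C\|\sym W\|_E,\quad\forall\,W\in\Sigma(E)^2 .
\end{equation}
The first inequality is clear. Suppose that $\sym W=0$, so that the rows of $W$ are $(0,f)$ and $(-f,0)$. They have constant divergence, so $f$ is affine. They have constant normal components on each edge, so $f$ is constant along each edge. Hence $f$ is constant. The two seminorms in \eqref{local} thus have the same one-dimensional kernel for every element. Compactness of the family of scaled elements gives the second inequality.
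\end{proof}

To see the meaning of this for preconditioning, consider the grad-div and strain-div energies
\[
\mathcal{J}_g=\mu\|\nabla_w\V{u}_h\|^2+(\lambda+\mu)\|\nabla_w\cdot\V{u}_h\|^2,
\qquad
\mathcal{J}_s=2\mu\|\varepsilon_w(\V{u}_h)\|^2+\lambda\|\nabla_w\cdot\V{u}_h\|^2 .
\]
Since $\|\nabla_w\cdot\V{u}_h\|^2\le2\|\varepsilon_w(\V{u}_h)\|^2$, we have $\frac12\mathcal{J}_s\le\mathcal{J}_g\le(1+K_h^2/2)\mathcal{J}_s$. The grad-div matrix therefore preconditions the strain-div matrix with condition number at most $K_h^2+2$, for all $\lambda\ge0$. For $\lambda=0$ the supremum of $\mathcal{J}_g/\mathcal{J}_s$ is at least $K_h^2/2$. So the two matrices are spectrally equivalent, uniformly in $h$ and $\lambda\ge0$, exactly when $\Lambda_h$ stays away from $2$.

The constant $K_h$ also has the same order as the Korn constant of the Crouzeix--Raviart element on triangles, and of the nonparametric Rannacher--Turek element \cite{RT} with edge means as unknowns on quadrilaterals. Indeed, let $\V{v}$ be the nonconforming function with edge means $\V{u}_h^\partial$. Then
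\[
\|\nabla_w\V{u}_h\|_E\asymp\|\nabla\V{v}\|_E+h^{-1}\|\V{u}_h^\circ-\Pi\V{v}\|_E,
\qquad
\|\varepsilon_w(\V{u}_h)\|_E\asymp\|\sym\nabla\V{v}\|_E+h^{-1}\|\V{u}_h^\circ-\Pi\V{v}\|_E .
\]
Both sides of the first relation vanish exactly for constants. Both sides of the second vanish exactly when $\V{u}_h$ consists of the element and edge means of a rigid motion. Compactness again gives uniform constants.

\section{Eigenvalue distribution for general meshes}
\label{SEC:general}

In this section we locate the cluster without any assumption on the structure of the mesh. Eigenvalues are counted with multiplicity. We use the classical identity
\begin{equation}
\label{divrot}
\|\nabla\cdot\bpsi\|^2+\|\nabla\cdot\bpsi^\perp\|^2=\|\nabla\bpsi\|^2+2(\nabla\psi_1,\curl\psi_2),
\end{equation}
whose last term vanishes if $\psi_1$ is constant on $\partial\Omega$.

\begin{pro}
\label{pro:below}
At most $N_b-1$ eigenvalues of $S$ are smaller than $1$.
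\end{pro}

\begin{proof}
The functions with $\psi_1$ constant on $\partial\Omega$ form a subspace of codimension $N_b-1$ in $Z_h^2/\mathbb{R}^2$. On this subspace \eqref{divrot} gives $\|D\bpsi\|\le\|\nabla\bpsi\|$. Hence $D^*D$, and therefore $T$, has at most $N_b-1$ eigenvalues larger than $1$. The claim follows from Proposition~\ref{pro:mirror}.
\end{proof}

\begin{pro}
\label{pro:general}
Let $\Lambda_*=2$ for a regular triangulation and $\Lambda_*=3/2$ for a regular quadrilateral mesh. For $0<s\le1$, at least $cs\,h^{-2}-Ch^{-1}$ eigenvalues of $S$ are greater than or equal to $\Lambda_*-s$. In particular,
\begin{equation}
\label{universal}
\Lambda_h\ge\Lambda_*-Ch,
\end{equation}
and $K_h\ge c\,h^{-1/2}$ on every regular triangulation.
\end{pro}

\begin{proof}
Let $U=(Z_h\cap H_0^1(\Omega))^2$, let $D_0$ be the restriction of $D$ to $U$, and let $T_0=D_0D_0^*$. The space $U$ has codimension $2N_b-2$ in $Z_h^2/\mathbb{R}^2$, so $T-T_0$ has rank at most $2N_b$. Euler's formula gives
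\begin{equation}
\label{euler}
\dim U=\begin{cases}N-N_b+2\le N,&\text{for triangles},\\ 2N-N_b+2\le2N,&\text{for quadrilaterals}.\end{cases}
\end{equation}
Put $R=C_0h/\sqrt s$, where $C_0$ is a sufficiently large constant. The domain contains $m\ge cR^{-2}-1$ disjoint discs of radius $2R$, with centers $\V{y}_1,\dots,\V{y}_m$. Fix a smooth function $\phi$ that is supported in the unit disc and equals $1$ on the concentric disc of radius $1/2$. Let $\phi_i(\V{x})=\phi((\V{x}-\V{y}_i)/R)$. The functions $\bpsi^i\in U$ defined below are supported in these disjoint discs, so estimates for each of them extend to their span.

We begin with triangles. Let $\bpsi^i$ be the nodal interpolant of $R\curl\phi_i$. This field is divergence-free, and the norm of its gradient is a fixed positive number. The gradient of the interpolation error has norm at most $Ch/R$. For large $C_0$ we get $\bpsi^i\neq0$ and $\|D_0\bpsi^i\|^2\le s\|\nabla\bpsi^i\|^2$. By \eqref{euler} and Lemma~\ref{lem:count}, $T_0$ has at least $m$ eigenvalues in $[0,s]$.

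We turn to quadrilaterals. Every cycle of mesh edges bounds a union of quadrilaterals and so has even length. Hence there are signs $\chi_v=\pm1$ that are opposite at the two ends of every edge. Let $\bpsi^i$ have the nodal values $(\chi_v\phi_i(\V{x}_v),0)$. The two ends of a diagonal carry the same sign, so \eqref{diag} gives $|\Pi\nabla\bpsi^i|\le C/R$ pointwise, and thus $\|\Pi\nabla\bpsi^i\|\le C$. On the other hand, $\bpsi^i$ changes by $2$ along at least $cR^2/h^2$ edges, so $\|\nabla\bpsi^i\|\ge cR/h$ by \eqref{edges}. Define
\[
F:U\to P_0(\mathcal{E}_h)^2,\qquad F\bpsi=(D_0\bpsi,D_0\bpsi^\perp).
\]
For large $C_0$ we have $\|F\bpsi^i\|^2\le2s\|\nabla\bpsi^i\|^2$. By \eqref{euler} and Lemma~\ref{lem:count}, there is an $m$-dimensional space of pairs $(p,q)$ on which
\[
\|\nabla F^*(p,q)\|^2\le2s\,(\|p\|^2+\|q\|^2).
\]
By \eqref{divrot}, the operators $F$ and $F^*$ have norm at most $1$. Moreover, $F^*(p,q)=D_0^*p-(D_0^*q)^\perp$. On the above space the parallelogram law yields
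\[
(T_0p,p)+(T_0q,q)=\frac12\|\nabla F^*(p,q)\|^2+\frac12\|\nabla F^*(p,-q)\|^2
\le\Big(s+\frac12\Big)(\|p\|^2+\|q\|^2).
\]
Thus $T_0\oplus T_0$ has at least $m$ eigenvalues in $[0,\frac12+s]$, and $T_0$ has at least $m/2$.

In both cases, the rank bound shows that $T$ has at least $m/2-2N_b\ge cs\,h^{-2}-Ch^{-1}$ eigenvalues in $[0,2-\Lambda_*+s]$. Proposition~\ref{pro:mirror} gives the first claim. The count is positive when $s$ is a sufficiently large multiple of $h$. This proves \eqref{universal} for small $h$, and enlarging $C$ covers the remaining $h$. The bound on $K_h$ follows from Proposition~\ref{pro:korn}.
\end{proof}

The cluster is therefore one-sided. All but a fraction $\mathcal{O}(h)$ of the eigenvalues of $S$ lie in $[1,2]$, and on fine meshes a fixed fraction of them are at least $5/4$. For a conforming method with Dirichlet conditions, all of them would lie in $[0,1]$.

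\section{Sharp estimates for perturbed square grids}
\label{SEC:grids}

In this section we take $\Omega=(0,1)^2$ and $h=1/n$, and we study how distortion of the square grid moves $\Lambda_h$ away from $2$.

\subsection{Deterministic bounds}

Let $0\le\delta\le1/3$. A \emph{$\delta$-grid} is a mesh with the connectivity of the $n\times n$ square grid and with vertices
\[
\V{x}_v=h(v+\xi_v),\qquad|\xi_v|\le\delta,\qquad v\in\{0,\dots,n\}^2,
\]
where the corners are fixed and the other boundary vertices stay on their sides. Three corners of a unit square span a triangle of width $1/\sqrt2>2/3$, so such displacements cannot make them collinear. All $\delta$-grids are therefore convex and regular with one value of $r_0$. The constants in this subsection and the next are absolute.

Since $\gamma_h$ is invariant under scaling, we scale the grid spacing to $1$ in all definitions and proofs below. The element with lower left vertex $z$ is denoted by $E_z$. A pressure $q$ is viewed as a function on $\mathbb{Z}^2$, extended by zero, so that $\|q\|\asymp\|q\|_{\ell^2}$. For a function $\psi$ on vertices, let $d_1\psi(z)$ be the mean of its forward differences along the two horizontal edges of the lattice cell $z$, and let $d_2\psi(z)$ be the same for the vertical edges. The differences along the diagonals are then $d_2\psi\pm d_1\psi$. If the four displacements at $E_z$ lie in a disc of radius $\eta$, each diagonal changes by at most $2\eta$, and \eqref{diag} gives
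\begin{equation}
\label{pert}
\Big|\int_{E_z}\nabla\cdot\bpsi-(d_1\psi_1+d_2\psi_2)(z)\Big|
\le2\eta\,\big(|d_1\bpsi(z)|^2+|d_2\bpsi(z)|^2\big)^{1/2}.
\end{equation}

The first lemma uses the familiar modulated checkerboard (cf.\ \cite{BN}).

\begin{lem}
\label{lem:upper}
Suppose that a $\delta$-grid contains a block of $L\times L$ elements whose vertex displacements all lie in one disc of radius $\eta$. Then $\gamma_h\le C(L^{-1}+\eta)$.
\end{lem}

\begin{proof}
Index the block by $z\in\{1,\dots,L\}^2$. Let $t(z)=\sin\frac{\pi z_1}{L+1}\sin\frac{\pi z_2}{L+1}$ on the block and $t=0$ elsewhere, and let $q(z)=(-1)^{z_1+z_2}t(z)$. In the sum $\sum_zq(z)(d_1\psi_1+d_2\psi_2)(z)$, the difference along the edge between cells $z$ and $z'$ has the coefficient
\[
\tfrac12\big(q(z)+q(z')\big)=\pm\tfrac12\big(t(z)-t(z')\big).
\]
These coefficients vanish off the edges of the block, and their $\ell^2$ norm is at most $CL^{-1}\|t\|_{\ell^2}$. From \eqref{edges} and \eqref{pert} we get $(q,\nabla\cdot\bpsi)\le C(L^{-1}+\eta)\|q\|\,\|\nabla\bpsi\|$ for all $\bpsi\in Z_h^2$.
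\end{proof}

For lower bounds we need a local measure of the obstruction to checkerboard modes. For an interior vertex $v$ and a neighbor $w$, let $a_{vw}$ be the area of the triangle spanned by the three neighbors of $v$ other than $w$. Before displacement this triangle has width $1$, so it keeps its orientation. Hence $a_{vw}$ is a quadratic polynomial in the displacements.

We call $E_z$, and its index $z$, \emph{inner} if $2\le z_1,z_2\le n-3$. Let $v_1=z,v_2,v_3,v_4$ be the vertices of an inner element in counterclockwise order, with indices taken modulo $4$. Define
\begin{equation}
\label{H}
H_z=\prod_{k=1}^4a_{v_kv_{k+1}}-\prod_{k=1}^4a_{v_kv_{k-1}} .
\end{equation}
This is a polynomial of degree at most $8$ in the displacements of twelve interior vertices, all contained in $z+\{-1,0,1,2\}^2$.

\begin{lem}
\label{lem:H}
On a $\delta$-grid, let $q\in P_0(\mathcal{E}_h)$ and $j(z)=q(z_1,z_2)-q(z_1,z_2-1)$. Then
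\[
\sum_{z\ \mathrm{inner}}H_z^2\,j(z)^2\le C\|q\|_*^2 .
\]
\end{lem}

\begin{proof}
Let $\varphi_v\in Z_h$ be the nodal basis function at $v$, and let $\V{r}_v=\int q\nabla\varphi_v$. Testing with the function $\bpsi$ whose nodal values are $\V{r}_v$ and using \eqref{edges}, we get
\begin{equation}
\label{res}
\sum_v|\V{r}_v|^2\le C\|q\|_*^2 .
\end{equation}
Let $\omega_{vw}=-\omega_{wv}$ be the value of $q$ to the left of the directed edge from $v$ to $w$ minus the value to its right. At an interior vertex $v$ with neighbors $w_1,\dots,w_4$ in counterclockwise order, we have
\[
\sum_k\omega_{vw_k}=0,\qquad\sum_k\omega_{vw_k}(\V{x}_{w_k}-\V{x}_v)^\perp=2\V{r}_v .
\]
The first sum telescopes, and the second identity is the divergence theorem. It follows that
\[
\Big|\sum_k\omega_{vw_k}\,l(\V{x}_{w_k})\Big|\le2|\nabla l|\,|\V{r}_v|
\]
for every affine function $l$. We take $l(\V{x})$ to be the signed area of the triangle $(\V{x},\V{x}_{w_3},\V{x}_{w_4})$ and obtain
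\[
|a_{vw_2}\omega_{vw_1}+a_{vw_1}\omega_{vw_2}|\le C|\V{r}_v| .
\]
This holds for any two consecutive neighbors $w_1$ and $w_2$. We apply it at the four vertices of an inner element $E_z$. With $\omega_k=\omega_{v_kv_{k+1}}$ it reads
\[
|a_{v_kv_{k-1}}\omega_k-a_{v_kv_{k+1}}\omega_{k-1}|\le C|\V{r}_{v_k}|,\qquad k=1,\dots,4 .
\]
The matrix of these four linear forms has bounded entries and determinant $-H_z$. Since $\omega_1=j(z)$, multiplication by the adjugate gives $|H_zj(z)|\le C\sum_k|\V{r}_{v_k}|$. We square, sum over $z$, and use \eqref{res}.
\end{proof}

Lemma~\ref{lem:H} alone would allow a nearly spurious pressure to concentrate on a few elements with small $H_z$. The next proposition rules this out. An \emph{$L$-box} is a set $\mathcal{B}_z=z+\{0,\dots,L-1\}^2$ with $z\in\mathbb{Z}^2$.

\begin{pro}
\label{pro:box}
There are absolute constants $c_0\ge\eta_0>0$ and $c_1,C_1>0$ with the following property. Let $0<\eta\le\eta_0$ and $L=\lfloor c_0/\eta\rfloor$. If a $\delta$-grid has $\gamma_h\le\eta$, then some $L$-box contains at least $c_1L^2$ inner indices $y$ with $|H_y|\le C_1\eta$.
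\end{pro}

\begin{proof}
Choose $q$ with $\|q\|_{\ell^2}=1$ and $\|q\|_*\le C\eta$. Let $\hat q(\theta)$, $\theta\in(\mathbb{R}/2\pi\mathbb{Z})^2$, be its Fourier transform.

We first show that a fixed part of $q$ has frequencies in
\[
\Theta=\{\theta:\ |\theta_1-\pi|\le1/L,\ |\theta_2-\pi|\le1/L\}.
\]
Let $g_k$ be the symbol of $d_k$, and let $s_k=\sin^2(\theta_k/2)$. Then $|g_1|^2=4s_1(1-s_2)$ and $|g_2|^2=4s_2(1-s_1)$. Hence, for $\theta\notin\Theta$,
\begin{equation}
\label{symbol}
|g|^2=|g_1|^2+|g_2|^2\ge4(s_1+s_2)\Big(1-\frac{s_1+s_2}{2}\Big)\ge cL^{-2}(s_1+s_2).
\end{equation}
Let $q'$ be obtained from $q$ by deleting the frequencies in $\Theta$ and in a small disc centered at $\theta=0$. Define a real field $\bpsi\in\ell^2(\mathbb{Z}^2)^2$ by $\hat\psi_k=\overline{g_k}\,\hat q'/|g|^2$ on the remaining frequencies and $\hat\psi_k=0$ on the deleted ones. Then
\[
d_1\psi_1+d_2\psi_2=q',\qquad\|d_1\bpsi\|_{\ell^2}^2+\|d_2\bpsi\|_{\ell^2}^2=\|q'\|_{\ell^2}^2 .
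\]
Since $Z_h$ carries no boundary condition, the values of $\bpsi$ at the mesh vertices define a function in $Z_h^2$. The sum of squared differences over all lattice edges has the symbol $4(s_1+s_2)$. So \eqref{edges} and \eqref{symbol} give $\|\nabla\bpsi\|\le CL\|q'\|_{\ell^2}$. Using \eqref{pert} with radius $1/3$, we find
\[
\|q'\|_{\ell^2}^2=\sum_zq(z)(d_1\psi_1+d_2\psi_2)(z)
\le(q,\nabla\cdot\bpsi)+\frac23\|q'\|_{\ell^2}
\le\Big(C\eta L+\frac23\Big)\|q'\|_{\ell^2}.
\]
We fix $c_0$ so small that $Cc_0\le1/12$. Then $\|q'\|_{\ell^2}\le3/4$. Letting the disc shrink to a point, we conclude that the part of $q$ with frequencies in $\Theta$ has squared $\ell^2$ norm at least $7/16$.

Next, let $j$ be as in Lemma~\ref{lem:H} and consider the box averages
\[
J(z)=L^{-2}\sum_{y\in\mathcal{B}_z}(-1)^{y_1+y_2}j(y).
\]
If $\theta=(\pi,\pi)+\vartheta$ lies in $\Theta$, then
\[
|\hat J(\vartheta)|=2\cos\frac{\vartheta_2}{2}\;\prod_{k=1}^2\frac{\sin(L\vartheta_k/2)}{L\sin(\vartheta_k/2)}\;|\hat q(\theta)|
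\ge2\cos\frac12\,\Big(2\sin\frac12\Big)^2|\hat q(\theta)|\ge|\hat q(\theta)| .
\]
Hence $\|J\|_{\ell^2}^2\ge7/16$.

Finally, let $\rho(y)=1+H_y^2/\eta^2$ for inner $y$, and $\rho(y)=1$ otherwise. Lemma~\ref{lem:H} and $\|j\|_{\ell^2}\le2$ give $\sum_y\rho(y)j(y)^2\le C_2$ for an absolute constant $C_2$. By the Cauchy--Schwarz inequality,
\[
J(z)^2\le\Big(L^{-2}\sum_{y\in\mathcal{B}_z,\ j(y)\ne0}\rho(y)^{-1}\Big)\Big(L^{-2}\sum_{y\in\mathcal{B}_z}\rho(y)j(y)^2\Big).
\]
The sum of the second factor over all $z$ is at most $C_2$. So there is a box $\mathcal{B}$ with
\[
\sum_{y\in\mathcal{B},\ j(y)\neq0}\rho(y)^{-1}\ge3c_1L^2,\qquad c_1=\frac{7}{48\,C_2}.
\]
The points of the support of $j$ that are not inner lie on nine lattice lines. They contribute at most $9L$ to this sum, and $9L\le c_1L^2$ if $\eta_0$ is small enough. With $C_1=c_1^{-1/2}$, the inner points with $|H_y|>C_1\eta$ contribute at most $c_1L^2$. Each remaining point contributes at most $1$, so there are at least $c_1L^2$ of them.
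\end{proof}

\subsection{Square and trapezoidal meshes}

For even $n$, the standard trapezoidal mesh (cf.\ \cite{ABF}) is the $\delta$-grid with
\begin{equation}
\label{trap}
\xi_{(i,k)}=\begin{cases}(0,(-1)^i\delta),&k\text{ odd},\\ (0,0),&k\text{ even}.\end{cases}
\end{equation}

\begin{pro}
\label{pro:trap}
Let $0\le\delta\le1/3$. Every $\delta$-grid satisfies
\begin{equation}
\label{range}
c\,h^2\le2-\Lambda_h\le C(h^2+\delta^2).
\end{equation}
For the trapezoidal mesh \eqref{trap}, $2-\Lambda_h\asymp h^2+\delta^2$.
\end{pro}

\begin{proof}
Recall that $2-\Lambda_h=\gamma_h^2$. The upper bound is Lemma~\ref{lem:upper} with $L=n$ and $\eta=\delta$. If $\eta$ is a sufficiently small multiple of $1/n$, then $c_1L^2>n^2$ in Proposition~\ref{pro:box}, and its conclusion is impossible. This gives the lower bound.

Now consider \eqref{trap} with $\delta>0$. Let $v$ be an interior vertex in column $i$, and let $s=(-1)^i\delta$. Its upper and lower neighbors are joined by a vertical segment of length $2$, and its left and right neighbors by a horizontal segment of length $2$. In rows of either parity, the horizontal segment lies at distance $1-s$ from the lower neighbor and $1+s$ from the upper one. Hence $a_{vw}=1$ if $w$ is the left or right neighbor, $a_{vw}=1-s$ if it is the upper neighbor, and $a_{vw}=1+s$ if it is the lower neighbor. In the next column $s$ changes sign. For an inner element between columns $i$ and $i+1$, \eqref{H} becomes
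\[
H_z=(1+s)^2-(1-s)^2=4s .
\]
If $\eta$ is a sufficiently small multiple of $\delta$, no inner element has $|H_z|\le C_1\eta$. Proposition~\ref{pro:box} then gives $\gamma_h>\eta$. Together with \eqref{range}, this proves the last claim.
\end{proof}

On the square grids used in the two-dimensional experiments of \cite{HW}, the bound $\Lambda_h\le2$ is thus attained up to a term of order $h^2$, and $K_h\asymp h^{-1}$. On trapezoids, $K_h\asymp(h+\delta)^{-1}$. Any fixed trapezoidal distortion therefore gives a uniform Korn inequality, with no penalty term and no enrichment.

\subsection{Randomly perturbed meshes}

We now let $\xi_v=0$ at boundary vertices and $\xi_v=\delta\zeta_v$ at interior vertices. The $\zeta_v$ are independent and identically distributed in the closed unit disc, with a density bounded by $M$.

\begin{pro}
\label{pro:random}
There are positive constants $c$, $C$, and $n_0$, depending only on $M$, such that the following holds. For each $n\ge n_0$ and each $0<\delta\le1/3$, with probability at least $1-h^2$,
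\begin{equation}
\label{law}
c\,(h^2+\tau^2)\le2-\Lambda_h\le C(h^2+\tau^2),
\qquad\text{where}\quad
\tau^2=\frac{\log(1+\delta^2|\log h|)}{|\log h|}.
\end{equation}
\end{pro}

\begin{proof}
Put $X=\delta^2\log n$. Then $1+X=n^{\tau^2}$. The elementary bounds $X/(1+X)\le\log(1+X)\le X/\sqrt{1+X}$ give
\begin{equation}
\label{tau}
(1+X)^{-1}\le\frac{\tau^2}{\delta^2}\le(1+X)^{-1/2}.
\end{equation}

We first prove the lower bound. By \eqref{range}, it suffices to show that $\gamma_h>\eta$ with high probability, where $\eta=b\tau$ and $b\le\eta_0$ is a small constant.

For inner $z$, $H_z/\delta$ is a polynomial of degree at most $8$ in the $24$ coordinates of twelve of the $\zeta_v$. One of its coefficients can be computed directly. Displace only the left neighbor of $v_1$, by $(x,y)$. Then $a_{v_1v_2}=1-x$, $a_{v_1v_4}=1+(y-x)/2$, and the other six areas in \eqref{H} equal $1$. So $H_z=-(x+y)/2$. Thus $H_z/\delta$ has a coefficient equal to $-1/2$, whatever the value of $\delta$. The joint density of the $24$ coordinates is at most $M^{12}$. From Lemma~\ref{lem:CW} and \eqref{tau},
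\[
\mathbb{P}\big(|H_z|\le C_1\eta\big)\le C\Big(\frac{b\tau}{\delta}\Big)^{1/8}
\le Cb^{1/8}(1+X)^{-1/32}\le2^{-16/c_1}(1+X)^{-1/32},
\]
where the last step holds for small $b$.

The variables $H_z$ whose indices are congruent modulo $4\mathbb{Z}^2$ are independent, since they depend on disjoint sets of vertices. Let $L=\lfloor c_0/\eta\rfloor$, and suppose that a given $L$-box has the property in Proposition~\ref{pro:box}. Then it contains a set of at least $c_1L^2/16$ mutually congruent inner indices with $|H_z|\le C_1\eta$. There are at most $2^{L^2}$ such sets. The probability of this event is therefore at most
\[
2^{L^2}\Big(2^{-16/c_1}(1+X)^{-1/32}\Big)^{c_1L^2/16}=n^{-c_1L^2\tau^2/512}.
\]
Since $L\tau\ge c_0/(2b)$, this is at most $n^{-5}$ for small $b$. The event is empty unless $c_1L^2\le n^2$. In that case at most $(n+L)^2\le Cn^2$ boxes meet the mesh. Proposition~\ref{pro:box} gives
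\[
\mathbb{P}(\gamma_h\le b\tau)\le Cn^{-3}.
\]

We turn to the upper bound. If $X\le1$, then $\delta^2\le2\tau^2$ by \eqref{tau}, and \eqref{range} suffices. Let $X>1$. The unit disc can be covered by at most $9\delta^2/\tau^2$ discs of radius $\tau/\delta\le1$. Hence there is a fixed disc of radius $\tau$ that contains the displacement of a given interior vertex with probability at least
\[
\frac{\tau^2}{9\delta^2}\ge\frac{1}{9(1+X)}\ge(1+X)^{-5}=n^{-5\tau^2}.
\]
Define $L'$ by $L'+1=\lfloor1/(3\tau)\rfloor$. We have
\[
\frac{\log2}{\log n}\le\tau^2\le\frac{\log(1+\log n)}{\log n}.
\]
So for large $n$, uniformly in $\delta$, we have $L'\ge1/(6\tau)$, and there are at least $n$ disjoint square arrays of $(L'+1)^2$ interior vertices. For each array, all displacements fall in the chosen disc with probability at least $n^{-5/9}$. These events are independent, so at least one occurs with probability at least $1-\exp(-n^{4/9})$. Lemma~\ref{lem:upper} then gives $\gamma_h\le C\tau$.

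The two exceptional probabilities add up to at most $n^{-2}$ for $n\ge n_0$. Proposition~\ref{pro:mirror} completes the proof.
\end{proof}

For fixed $\delta\in(0,1/3]$, the Borel--Cantelli lemma and Proposition~\ref{pro:korn} show that almost surely, for all sufficiently large $n$,
\[
2-\Lambda_h\asymp\frac{\log\log n}{\log n},\qquad K_h\asymp\Big(\frac{\log n}{\log\log n}\Big)^{1/2}.
\]
The constants do not depend on $\delta$, which only determines how large $n$ has to be. In the range $e^{-1/\delta^2}\le h\le\delta$, on the other hand, \eqref{law} reads $2-\Lambda_h\asymp\delta^2$, as for trapezoids. For $\delta=0.2$ this range extends down to $h=e^{-25}$. This long plateau is consistent with the apparent stability of the $Q_1$--$P_0$ pair on distorted meshes reported in \cite{BF}. We stress, however, that the lower bound in \eqref{law} is proved for that pair without boundary conditions, which is the case that corresponds to the clamped WG problem.

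\section{Conclusions}
\label{SEC:conclusions}

We have studied the upper end of the eigenvalue cluster that arises in Schur complement preconditioning for planar WG elasticity. On regular meshes of a simply connected polygon, the WG Schur complement is the reflection of a conforming one, and $2-\Lambda_h$ has the order of $K_h^{-2}$. Almost all of the cluster lies at or above $1$. It reaches at least $3/2-Ch$ on quadrilaterals and $2-Ch$ on triangles. These facts leave the parameter-robustness found in \cite{HW} unchanged, but they show that no choice of regular mesh recovers the continuous bound $1$.

For $\delta$-grids with $\delta\le1/3$, we have found the exact order of $2-\Lambda_h$ on squares, on the standard trapezoids, and under independent random displacements with bounded density. On trapezoids with fixed $\delta>0$, the grad-div and strain-div matrices are spectrally equivalent uniformly in $h$ and $\lambda\ge0$. On random grids with fixed $\delta>0$, their relative condition number is almost surely $\mathcal{O}(\log n/\log\log n)$.

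Some questions remain open. We do not know whether the constant $3/2$ is optimal, or whether some regular triangulations attain $K_h\asymp h^{-1/2}$. We have not computed the constants in \eqref{law}, analytically or numerically. Finally, the analysis relies on scalar stream functions and does not cover the hexahedral method of \cite{HW}.

\appendix

\section{Two auxiliary facts}
\label{appendix}

The first fact transfers small singular values from an operator to its adjoint.

\begin{lem}
\label{lem:count}
Let $F:U\to V$ be a linear map between finite-dimensional inner product spaces with $\dim U\le\dim V$, and let $s\ge0$. If $\|Fu\|_V^2\le s\|u\|_U^2$ on a subspace of dimension $m$, then $FF^*$ has at least $m$ eigenvalues in $[0,s]$.
\end{lem}

\begin{proof}
By the min-max principle, $F^*F$ has at most $\dim U-m\le\dim V-m$ eigenvalues larger than $s$. The operators $F^*F$ and $FF^*$ have the same positive eigenvalues, with the same multiplicities.
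\end{proof}

The second fact is a sublevel set estimate. Carbery and Wright \cite{CW} proved that a nonzero real polynomial $P$ of degree at most $k$ satisfies
\[
\big|\{x\in[-1,1]^m:\ |P(x)|\le t\,\|P\|_{L^2([-1,1]^m)}\}\big|\le C(k,m)\,t^{1/k},\qquad t>0,
\]
where $|\cdot|$ applied to a set is Lebesgue measure. Since all norms on the polynomials of degree at most $k$ are equivalent, this gives the form used above.

\begin{lem}
\label{lem:CW}
Let $P$ be a real polynomial of degree at most $k$ in $m$ variables that has a coefficient of modulus at least $1/2$. Then, for all $t>0$, the set $\{x\in[-1,1]^m:|P(x)|\le t\}$ has measure at most $C(k,m)\,t^{1/k}$.
\end{lem}

\end{document}
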